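# Factorized Momentum Finds the Optimal Kronecker Factors and Applies Them Backwards

Claude

*Autonomous unpublished manuscript*

## Abstract

MoFaSGD (Mahdavinia & Mahdavi, 2025) stores momentum as a rank-$r$ SVD, refreshes it through a tangent-space projection, and steps along $UV^\top$. This step is motivated by Shampoo, which damps directions of high gradient variance. We ask which preconditioner MoFaSGD actually applies, and determine it for wide layers when Gaussian gradient noise dominates the mean gradient $\bar G$. From any initial state, the second moments of $U$ and $V$ approach the factors $A,B$ of the nearest Kronecker product to the noise covariance. Shampoo's statistics only approximate these factors. The mean step, however, is a positive combination of $A\bar G$ and $\bar GB$, so it amplifies the directions that Shampoo damps. We give the coefficients explicitly, prove a non-asymptotic error bound, and derive the small-step training dynamics. On a least-squares problem with condition number $\kappa$, MoFaSGD has effective condition number $\kappa(\kappa+1)/2$. Low memory does not force this behavior: for Kronecker noise, a recursion on two vectors has approximately the natural gradient as its mean step.

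## 1 Introduction

Matrix-aware optimizers pay for their preconditioning with memory. For an $m\times n$ layer, Shampoo (Gupta et al., 2018) stores two square statistics, and Muon (Jordan et al., 2024) stores a dense momentum. MoFaSGD (Mahdavinia & Mahdavi, 2025) reduces the state to $O(r(m+n))$ numbers. Its authors derive spectral normalization from Shampoo and present their method as a low-rank form of Muon. That derivation concerns the polar factor of a whole gradient, and does not say what survives when only $r$ singular pairs are kept.

**Challenges in Analyzing Factorized Momentum.** Near a stationary point of a noisy objective, each normalized step is mostly noise, and progress comes from its small mean. For Muon with a frozen gradient, this mean is an integral against the known law of a moving average. MoFaSGD has no such description. Its factors determine which part of the next gradient is observed, and the observation passes through a discontinuous truncation. One must therefore find the long-run behavior of a nonlinear Markov chain.

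### Contributions

We study three questions.

- **(Q1)** What do the momentum factors learn when the gradient is mostly noise?
- **(Q2)** Which preconditioner does the step $UV^\top$ apply on average?
- **(Q3)** How does this affect the conditioning of training?

Let $B\otimes A$, with $\operatorname{Tr}A=\operatorname{Tr}B=1$, be proportional to the Kronecker product nearest to the noise covariance. We prove

$$\mathbb E[UU^\top]\approx rA,\qquad \mathbb E[VV^\top]\approx rB,\qquad \mathbb E[UV^\top]\approx w_1A\bar G+w_2\bar GB,$$

with explicit $w_1,w_2>0$. The covariance itself need not be close to a Kronecker product. We then show that the weights follow the corresponding flow, which can square the condition number.

## 2 Related Work

**Low-Rank Optimizers.** He et al. (2024) show that gradient noise can prevent GaLore (Zhao et al., 2024) from converging. Guarantees have been obtained with random subspaces (He et al., 2024), large batches (Shen et al., 2025), and residual corrections (Yang et al., 2026). The convergence theorem stated for MoFaSGD assumes $\beta\le1/3$, and its proof takes the batch size equal to the horizon. We do not use it. Thomas (2026) finds empirically that most directions of a rank-128 gradient subspace change with the minibatch, which motivates studying the law of the factors.

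**Mean Updates under Noise.** The closest work concerns full-rank Muon. Chen et al. (2026) prove that under dominant isotropic Gaussian noise, its mean momentum-free step is a multiple of the gradient to first order. They also study how structured sampling noise restores preconditioning. Xie (2026) analyzes Muon's linear response near optima. We adopt the same view of a preconditioner as a mean response.

**Kronecker Approximation.** Van Loan & Pitsianis (1993) reduce the nearest Kronecker product to a singular vector problem. Morwani et al. (2024) show that Shampoo's statistics are the first iterate of the associated power method. Yudin et al. (2025) track Kronecker factors with a dynamical low-rank integrator. These methods store the factors explicitly.

**Subspace Tracking.** Tangent-space updates go back to Koch & Lubich (2007). Wang et al. (2018) derive high-dimensional limits for Oja-type trackers of a planted subspace.

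**Positioning Our Results.** To our knowledge, the mean update of a recursively truncated momentum has not been determined before. Our formula covers the unmodified algorithm, at fixed batch size and decay, with anisotropic and non-Kronecker noise. Its error constants do not depend on the width.

## 3 Preliminaries

**Notation and Conventions.** Weights lie in $\mathbb R^{m\times n}$, and $d=\max(m,n)$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For a random matrix, $\|Y\|_{L^k}=(\mathbb E\|Y\|_F^k)^{1/k}$. A stochastic gradient is $G=\bar G+\Xi$. The covariance $\mathcal C$ of $\operatorname{Vec}(\Xi)$ acts on matrices by $\mathcal C(K)=\mathbb E[\langle K,\Xi\rangle\Xi]$.

### The MoFaSGD Recursion

The state consists of $U_t\in\mathbb R^{m\times r}$ and $V_t\in\mathbb R^{n\times r}$ with orthonormal columns, and a nonnegative diagonal $\Sigma_t$. Algorithm 1 of Mahdavinia & Mahdavi (2025) computes

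$$\begin{aligned}X_t&=\beta U_t\Sigma_tV_t^\top+G_t-(I-U_tU_t^\top)G_t(I-V_tV_t^\top),\\ (U_{t+1},\Sigma_{t+1},V_{t+1})&=\operatorname{SVD}_r(X_t),\qquad W_{t+1}=W_t-\eta U_{t+1}V_{t+1}^\top.\end{aligned}\tag{1}$$

We allow any initial state and any measurable rule for breaking ties.

### Kronecker Factors of the Noise

Define the adjoint maps $\Phi(Y)=\mathbb E[\Xi Y\Xi^\top]$ and $\Phi^*(X)=\mathbb E[\Xi^\top X\Xi]$. At a stationary point, Shampoo's population statistics are $L=\Phi(I)$ and $R=\Phi^*(I)$, and its preconditioner is $G\mapsto L^{-1/4}GR^{-1/4}$.

The *optimal factors* are the positive definite matrices $A,B$ of trace one that satisfy

$$\Phi(B)=p^2A,\qquad \Phi^*(A)=q^2B\tag{2}$$

for some $p,q>0$. Under Assumption 4.1 below they exist and are unique, and the Kronecker product nearest to $\mathcal C$ in Frobenius norm is a multiple of $B\otimes A$ (Lemma A.2).

## 4 The Effective Preconditioner of MoFaSGD

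### 4.1 From Momentum Factors to a Kronecker Sum

#### Motivation: A Hidden Power Method

Each step mixes $GV$ into $U$ and $G^\top U$ into $V$. Under pure noise, these new terms have second moments $\Phi(\mathbb E[VV^\top])$ and $\Phi^*(\mathbb E[UU^\top])$. This suggests that the second moments run a damped power method for (2). A small mean gradient then enters the step through $UU^\top\bar G$ and $\bar GVV^\top$.

#### The Formula

Let $s>\max(p,q)$ be the unique solution of

$$(1-a)(1-b)=\beta^2,\qquad a=p^2/s^2,\quad b=q^2/s^2.\tag{3}$$

All $r$ stored singular values will concentrate at $s$. Define

$$\mathcal P(G)=\frac{rd}{s(1-\beta-ab)}\Big[(1-a)\,AG+(1-b)\,GB\Big].\tag{4}$$

When $p=q$, this reduces to $\mathcal P(G)=\dfrac{rd}{p\sqrt{1-\beta}}\,(AG+GB)$.

### 4.2 Theoretical Analysis

#### Definitions and Assumptions

**Assumption 4.1.** The noise is centered Gaussian, and $\mathcal C=\mathbb E[xx^\top\otimes yy^\top]$ for some possibly dependent random vectors $x\in\mathbb R^n$ and $y\in\mathbb R^m$. For some $\kappa\ge1$,

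$$\tfrac1{\kappa d}I\preceq\mathcal C\preceq\tfrac1dI,\qquad \min(m,n)\ge d/\kappa.$$

This is the form of the Fisher matrix of a dense layer; see Appendix A.1.

**Assumption 4.2.** The decay satisfies $0<\beta<1$. If $r>1$, then also $\beta^2/(1-\beta^2)\ge2\chi$, where $\chi\le\kappa$ is the smaller of the condition numbers of $L$ and $R$.

Throughout, $c,C>0$ depend only on $(\kappa,\beta,r)$ and may change from line to line. We assume $d\ge C$.

#### Proof Outline

We first show that each step renews a fixed fraction of both factors. It follows that the factors have small overlap with every fixed direction. A contraction argument then identifies their quadratic forms, which forces $\Sigma_t\approx sI$. At that point the truncation has a spectral gap and can be linearized. Taking expectations gives (4).

#### Results

The first two theorems hold the mean gradient fixed.

**Theorem 4.3 (The factors).** *Let Assumptions 4.1 and 4.2 hold, and let $G_t=\bar G+\Xi_t$ with i.i.d. noise and $\|\bar G\|_2\le c$. For every initial state and all $t\ge C\log(d+\|\Sigma_0\|_2)$,*

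$$(1-\epsilon)rA\preceq\mathbb E[U_tU_t^\top]\preceq(1+\epsilon)rA,\qquad (1-\epsilon)rB\preceq\mathbb E[V_tV_t^\top]\preceq(1+\epsilon)rB,$$

*where $\epsilon=C(\|\bar G\|_2+d^{-1/2})$.*

**Theorem 4.4 (The mean step).** *Under the same conditions, with $\|\cdot\|$ either the spectral or the Frobenius norm,*

$$\big\|\,d\,\mathbb E[U_tV_t^\top]-\mathcal P(\bar G)\big\|\le\operatorname{err}(\bar G):=C\big(\|\bar G\|_2\|\bar G\|+d^{-1/2}\big).\tag{5}$$

*Remark 4.5.* The operator $\mathcal P$ is self-adjoint with spectrum in $[c,C]$. The noise has entries of size $d^{-1/2}$ and spectral norm of order one. So the relative Frobenius error is small whenever $\|\bar G\|_F$ is large compared with the noise in one entry and $\|\bar G\|_2$ is small compared with $\|\Xi\|_2$. The mean gradient may have full rank.

The next theorem lets the gradient and the noise change with the weights. Let $W^\eta(\tau)$ be the piecewise linear path with $W^\eta(\eta t/d)=W_t$.

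**Theorem 4.6 (Training dynamics).** *Suppose that, given the past, $G_t$ is Gaussian with mean $\nabla\mathcal L(W_t)$ and covariance $\mathcal C(W_t)$. Let $\nabla\mathcal L$ and $\mathcal C(\cdot)$ be Lipschitz, and let Assumptions 4.1 and 4.2 hold at every $W$ with the same $\kappa$. Fix the initial weights and state, and a horizon $T$. The paths $W^\eta$ are tight on $[0,T]$. Every weak limit as $\eta\to0$ is almost surely Lipschitz and satisfies, in both norms,*

$$\big\|\dot W+\mathcal P_W(\nabla\mathcal L(W))\big\|\le\operatorname{err}(\nabla\mathcal L(W))\tag{6}$$

*at almost every time with $\|\nabla\mathcal L(W)\|_2<c$. Here $\mathcal P_W$ is (4) computed from $\mathcal C(W)$.*

*Remark 4.7.* Pair (6) with the gradient and apply Young's inequality. After decreasing $c$, this gives $\frac{d}{d\tau}\mathcal L\le-c\|\nabla\mathcal L\|_F^2+C/d$ in the same region. Thus MoFaSGD descends there at a fixed batch size, down to the noise level of a single entry.

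## 5 Examples

### 5.1 Least Squares

Take $m=n=d$ and $H=\operatorname{Diag}(1,\kappa^{-1},\dots,\kappa^{-1})$. Let $\mathcal L(W)=\frac12\operatorname{Tr}(WHW^\top)$ and $\mathcal C=H\otimes I/d$. This is the noise covariance at the optimum of linear regression with input covariance $H$ and isotropic label noise.

**Corollary 5.1.** *Fix $\kappa,r,T$ and $\beta\in[\sqrt{2/3},1)$, and put $\lambda=r\sqrt{\kappa/(1-\beta)}$. Let $d\to\infty$ with $d^{-1/2}\ll\|W_0\|_2\ll1$. Every limit path in Theorem 4.6 satisfies, almost surely,*

$$\sup_{\tau\le T}\big\|W(\tau)-W_0\,e^{-\lambda\tau(H+\kappa H^2)}\big\|_2=o(\|W_0\|_2).$$

The range of $\beta$ includes the values $0.85$ and $0.95$ used by Mahdavinia and Mahdavi. The two decay rates are $\lambda(1+\kappa)$ and $2\lambda/\kappa$. Their ratio does not depend on $r$ or $\beta$.

| Method | Mean direction, up to scale | Fastest rate / slowest rate |
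|---|---|---|
| Natural gradient | $\bar GH^{-1}$ | $1$ |
| Shampoo with statistics $L,R$ | $\bar GH^{-1/4}$ | $\kappa^{3/4}$ |
| SGD | $\bar G$ | $\kappa$ |
| MoFaSGD | $\bar G(I+\kappa H)$ | $\kappa(\kappa+1)/2$ |

The example is extremal up to a factor of two. The matrices $A$ and $B$, and hence $\mathcal P$, have condition number at most $\kappa$. So the ratio is at most $\kappa^2$ whenever the Hessian is proportional to $\mathcal C$.

### 5.2 The Factors Differ from Shampoo's

Let $m=n=d$ be even. Give $\Xi$ independent entries, with variance $1/d$ in the upper left quarter and $1/(2d)$ elsewhere. Then $L$ and $A$ are diagonal and take two values each. For $L$ their ratio is $3/2$. For $A$ it is $(1+\sqrt5)/2$, from the Perron vector of $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. So Theorem 4.3 fails with $L/\operatorname{Tr}L$ in place of $A$.

### 5.3 Reversing the Exponent at the Same Memory

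In MoFaSGD the gradient noise excites the factors. If it damps them instead, they align with the inverse covariance. Inverting a matrix through a Langevin chain is a known idea, which Donatella et al. (2025) apply to K-FAC. The following version never stores the statistics. Start from $u_0=0$, $v_0=0$, and use independent standard Gaussian vectors $\zeta_t$:

$$\binom{u_{t+1}}{v_{t+1}}=(I-\gamma N_t)\binom{u_t}{v_t}+\sqrt{\frac{2\gamma}d}\,\zeta_t,\qquad N_t=\begin{pmatrix}G_tG_t^\top&-G_t\\-G_t^\top&G_t^\top G_t\end{pmatrix}.$$

**Proposition 5.2.** *Let $G_t=\bar G+\Xi_t$ with i.i.d. noise satisfying Assumption 4.1. If $\|\bar G\|_2\le c$, $0<\gamma\le c$ and $t\ge C\gamma^{-1}\log(1/\gamma)$, then $\mathbb E\|u_tv_t^\top\|_F\le C$ and*

$$\big\|\,d\,\mathbb E[u_tv_t^\top]-L^{-1}\bar GR^{-1}\big\|_2\le C(\|\bar G\|_2^2+\gamma).$$

For Kronecker noise, $L^{-1}\bar GR^{-1}$ is a multiple of the natural gradient $\mathcal C^{-1}(\bar G)$. This recursion needs two rounds of products with each gradient, whereas MoFaSGD needs one.

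## 6 Conclusion

When noise dominates, the factors of MoFaSGD sample from the optimal Kronecker factors of the noise covariance, without storing them. The normalized step then multiplies the gradient by a weighted Kronecker sum of these factors. The method still descends, but its preconditioning is opposite to the one that motivated it.

**Limitations and Future Directions.** We treat Gaussian noise with fixed $\kappa$ and $r$, and do not track how the constants depend on them. In this regime the full momentum is far from low rank, so our results do not describe the spectra measured by Mahdavinia and Mahdavi. We ran no experiments. We do not know whether the condition on $\beta$ for $r>1$ is necessary. It also remains open at what rank the behavior crosses over to that of Muon.

## References

- X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
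- K. Donatella et al. Scalable thermodynamic second-order optimization. arXiv:2502.08603, 2025.
- V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- Y. He et al. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- O. Koch, C. Lubich. Dynamical low-rank approximation. SIAM J. Matrix Anal. Appl. 29, 2007.
- P. Mahdavinia, M. Mahdavi. Low-rank momentum factorization for memory efficient training. arXiv:2507.08091, 2025.
- D. Morwani et al. A new perspective on Shampoo's preconditioner. arXiv:2406.17748, 2024.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18, 2013.
- W. Shen et al. MLorc: Momentum low-rank compression for memory efficient large language model adaptation. arXiv:2506.01897, 2025.
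- N. Thomas. No subspace to track: Non-identifiability and optimizer state in low-rank training. arXiv:2607.05872, 2026.
- C. Van Loan, N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.
- C. Wang, Y. Eldar, Y. Lu. Subspace estimation from incomplete observations: A high-dimensional analysis. IEEE J. Sel. Top. Signal Process. 12, 2018.
- X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
- S. Yang et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.
- Y. Yu, T. Wang, R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. Biometrika 102, 2015.
- N. Yudin et al. DyKAF: Dynamical Kronecker approximation of the Fisher information matrix for gradient preconditioning. arXiv:2511.06477, 2025.
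- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. arXiv:2403.03507, 2024.

## A Proofs and Technical Details

### A.1 On the Noise Model

The per-example gradient of a dense layer is $yx^\top$, so its second moment has the form in Assumption 4.1. Every Kronecker covariance and every diagonal covariance has this form too. The upper bound $1/d$ is a normalization, since rescaling $\Sigma_0$ and all gradients leaves the steps unchanged.

The form of $\mathcal C$ has two consequences. First, $\Phi$ and $\Phi^*$ vanish on antisymmetric matrices. Second, $\mathbb E[\Xi_{ij}\Xi_{kl}]=\mathbb E[\Xi_{il}\Xi_{kj}]$, so

$$\mathbb E[\Xi Z^\top\Xi]=\mathcal C(Z)\qquad\text{for all }Z\in\mathbb R^{m\times n}.\tag{7}$$

### A.2 Mathematical Tools and Notations

Until the proof of Theorem 4.6, the mean gradient is fixed. Put

$$\theta=\|\bar G\|_2,\qquad\delta=\theta^2+d^{-1/2},$$

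and note that $\|\bar G\|_F\le\theta\sqrt d$. We often drop the index $t$ and write $U_+,\Sigma_+,V_+$ for the next state. The current noise is independent of the current state.

"For large $t$" means $t\ge C\log(d+\|\Sigma_0\|_2)$, where $C$ may grow from one lemma to the next. We use the following *iteration* repeatedly. If $0\le z_t\le C$ and $z_{t+1}\le(1-c)z_t+\epsilon$ for large $t$, with $\epsilon\ge d^{-2}$, then $z_t\le C\epsilon$ for large $t$.

**Lemma A.1 (Gaussian estimates).** *Let $U,V$ be fixed with orthonormal columns, and let $K$ be fixed and of compatible size.*

1. *If $Y\in\{\Xi V,\Xi^\top U\}$, then $\|KY\|_{L^4}\le C\|K\|_F/\sqrt d$.*
2. *If $Y,Y'\in\{\Xi V,\Xi^\top U\}$, then $\|Y^\top KY'-\mathbb E[Y^\top KY']\|_{L^2}\le C\|K\|_F/d$.*
3. *For $0<\varepsilon\le1$, the matrices $U^\top\Xi V$, $V^\top(\Xi^\top\Xi-R)V$ and $U^\top(\Xi\Xi^\top-L)U$ all have spectral norm at most $\varepsilon$ with probability at least $1-Ce^{-c\varepsilon^2d}$.*
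4. *$\|\Xi\|_2$ has mean at most $2$ and is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector.*

*Proof.* Write $\operatorname{Vec}(\Xi)=\mathcal C^{1/2}\zeta$ with $\zeta$ standard Gaussian. Each column of $Y$ is $\Lambda\zeta$, where $\|\Lambda\|_2\le d^{-1/2}$ and $\operatorname{rank}\Lambda\le d$. This gives part 1.

An entry of $Y^\top KY'$ is $\zeta^\top N\zeta$ with $N=\Lambda^\top K\Lambda'$. Its variance is at most $2\|N\|_F^2$, which gives part 2.

For $K=I$ we have $\|N\|_2\le1/d$ and $\|N\|_F^2\le1/d$. Part 3 follows from the Gaussian tail bound and the Hanson–Wright inequality (Rudelson & Vershynin, 2013):

$$\Pr\big(|\zeta^\top N\zeta-\operatorname{Tr}N|>\varepsilon\big)\le2\exp\!\big(-c\min\{\varepsilon^2/\|N\|_F^2,\ \varepsilon/\|N\|_2\}\big).$$

For part 4, add an independent centered Gaussian with covariance $I/d-\mathcal C$. The sum has i.i.d. entries, so Jensen's inequality gives $\mathbb E\|\Xi\|_2\le(\sqrt m+\sqrt n)/\sqrt d$. The Lipschitz bound follows from $\|\mathcal C^{1/2}\|_2\le d^{-1/2}$. ∎

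The next lemma is the classical Perron–Frobenius and Doeblin argument, applied to $\Phi$.

**Lemma A.2 (Optimal factors).** *Equation (2) has a unique solution. It satisfies $p,q\in[1/\kappa,1]$, and the eigenvalues of $dA$ and $dB$ lie in $[c,C]$. The Kronecker product nearest to $\mathcal C$ is a multiple of $B\otimes A$.*

*Moreover, let $K_0$ be symmetric with $\langle K_0,A\rangle=0$. Put $K_{j+1}=\Phi^*(K_j)/q^2$ for even $j$ and $K_{j+1}=\Phi(K_j)/p^2$ for odd $j$. Then $\|K_j\|_2\le C\rho^j\|K_0\|_2$, where $\rho=1-1/(2\kappa)$.*

*Proof.* Since $u^\top\Phi(vv^\top)u=\operatorname{Var}(u^\top\Xi v)$, every $Y\succeq0$ satisfies

$$\frac{\operatorname{Tr}Y}{\kappa d}I\preceq\Phi(Y)\preceq\frac{\operatorname{Tr}Y}{d}I,\tag{8}$$

and likewise for $\Phi^*$. Apply Brouwer's theorem to $Y\mapsto\Phi^*\Phi(Y)/\operatorname{Tr}\Phi^*\Phi(Y)$ on positive semidefinite matrices of trace one. This gives a solution of (2), and (8) gives the bounds on $p,q,A,B$.

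By (8), $B\preceq I/(q^2d)$. Hence $\Phi^*(X)/q^2\succeq(\operatorname{Tr}X/\kappa)B$ for $X\succeq0$. Suppose $\ell A\preceq K_0\preceq hA$. Applying this to $K_0-\ell A$ and to $hA-K_0$ gives

$$\Big(\ell+\frac{\operatorname{Tr}K_0-\ell}\kappa\Big)B\preceq K_1\preceq\Big(h-\frac{h-\operatorname{Tr}K_0}\kappa\Big)B.$$

So the interval $[\ell,h]$ shrinks by the factor $1-1/\kappa$, and the same holds at every later step. By (2), each $K_j$ is orthogonal to the corresponding factor $A$ or $B$, so each interval contains zero. The first interval can be taken of length $Cd\|K_0\|_2$. This proves the decay of $K_j$.

The decay shows that $p^2q^2$ is the simple top eigenvalue of $\Phi\Phi^*$. Thus $(A,B)$ is, up to scale, the unique top singular pair of $\Phi$. The claim about Kronecker products follows from

$$\|\mathcal C-Y\otimes X\|_F^2=\|\mathcal C\|_F^2-2\langle X,\Phi(Y)\rangle+\|X\|_F^2\|Y\|_F^2.\qquad∎$$

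**Scalars.** Equation (3) gives $s\le\max(p,q)/\sqrt{1-\beta}$, so $a,b\in[c,1-\beta^2]$. Define

$$c_u=\sqrt{\frac{1-a}{1-ab}},\qquad c_v=\sqrt{\frac{1-b}{1-ab}}.$$

Then

$$c_u^2+ac_v^2=c_v^2+bc_u^2=1,\qquad c_uc_v=\frac\beta{1-ab},\qquad c_u,c_v\in[\beta,1-c].\tag{9}$$

In particular $1-\beta-ab=(1-ab)(1-c_uc_v)\ge c$, so $\mathcal P$ has spectrum in $[c,C]$.

### A.3 Proofs

Put $\alpha=U^\top GV$, $P=GV-U\alpha$ and $Q=G^\top U-V\alpha^\top$. Then $U^\top P=0$, $V^\top Q=0$, and

$$X=U(\beta\Sigma+\alpha)V^\top+PV^\top+UQ^\top.\tag{10}$$

**Lemma A.3 (Renewal).** *For large $t$ there is an event $\mathcal E_t$, with $\Pr(\mathcal E_t^c)\le Ce^{-cd}$, on which*

$$U_+=UD_U+GVF_U,\qquad V_+=VD_V+G^\top UF_V\tag{11}$$

*for $r\times r$ matrices with $\|D_U\|_2,\|D_V\|_2\le1-c$. On this event $\|\alpha\|_2\le1$, and the singular values of $F_U,F_V,P,Q,\Sigma$ lie in $[c,C]$.*

*Proof.* Let $\varepsilon$ be a small constant, fixed at the end, and assume $\theta\le\varepsilon$. Only the probability bounds and the starting time will depend on $\varepsilon$.

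Call a step *regular* if the bounds of Lemma A.1(3) hold. At a regular step,

$$\|\alpha\|_2\le2\varepsilon,\qquad\|P^\top P-V^\top RV\|_2\le C\varepsilon,\qquad\|Q^\top Q-U^\top LU\|_2\le C\varepsilon.$$

By (8), the spectra of $L$ and $R$ lie in $[\kappa^{-2},1]$. This gives the claims about $\alpha,P,Q$. For a unit vector $w\in\mathbb R^r$, (10) gives

$$\|XVw\|^2=\|(\beta\Sigma+\alpha)w\|^2+\|Pw\|^2,\tag{12}$$

and similarly for $X^\top Uw$. Put $\mu=\max\{\lambda_{\min}(L),\lambda_{\min}(R)\}$. The min–max principle then yields

$$\sigma_{\min}(\Sigma_+)\ge\sqrt{\beta^2\sigma_{\min}(\Sigma)^2+\mu}-C\varepsilon.$$

The map $z\mapsto\sqrt{\beta^2z^2+\mu}$ is increasing and $\beta$-Lipschitz on $[0,\infty)$, with fixed point $s_0=\sqrt{\mu/(1-\beta^2)}$. So after $k=\lceil\log\varepsilon/\log\beta\rceil$ consecutive regular steps, $\sigma_{\min}(\Sigma)\ge s_0-C\varepsilon$.

At every step, $\|\Sigma_+\|_2\le\beta\|\Sigma\|_2+2\|G\|_2$. Unroll this, and apply Lemma A.1(4) and Gaussian concentration. For large $t$ we get $\|\Sigma_t\|_2,\|\Sigma_{t+1}\|_2\le C$, except with probability $Ce^{-cd}$. Let $\mathcal E_t$ be the event that these two bounds hold and that steps $t-k,\dots,t$ are regular.

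Both $X-PV^\top$ and $X-UQ^\top$ have rank at most $r$. Hence $\sigma_{r+1}(X)\le\min(\|P\|_2,\|Q\|_2)$. If $r=1$, this is at most $\|Pw\|$. If $r>1$, Assumption 4.2 gives

$$\sigma_{r+1}(X)^2\le\chi\mu+C\varepsilon\le\tfrac12\beta^2s_0^2+C\varepsilon.$$

In both cases, on $\mathcal E_t$, (12) implies

$$\|\Sigma_+\|_2^2\,\|V_+^\top Vw\|^2\ge\|XVw\|^2-\sigma_{r+1}(X)^2\ge\tfrac12\beta^2s_0^2-C\varepsilon.$$

Therefore $F_U:=V^\top V_+\Sigma_+^{-1}$ has singular values in $[c,C]$.

Multiplying $XV_+=U_+\Sigma_+$ by $I-UU^\top$ gives $U_+=U(U^\top U_+)+PF_U$. The two terms have orthogonal ranges, so

$$\|U^\top U_+\|_2^2\le1-\sigma_{\min}(PF_U)^2\le1-c.$$

Set $D_U=U^\top U_+-\alpha F_U$ and take $\varepsilon$ small enough. The argument for $V_+$ is symmetric. ∎

The quantities estimated below have bounded moments. By Hölder's inequality, $\mathcal E_t^c$ contributes at most $Ce^{-cd}$ to each estimate, and we absorb this into the error terms.

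**Lemma A.4 (Delocalization).** *For large $t$ and every fixed $K$ of compatible size,*

$$\|KY\|_{L^4}\le C\|K\|_F/\sqrt d\qquad\text{for }Y\in\{U,V,GV,G^\top U\},\tag{13}$$

$$\|Y^\top KY'\|_{L^2}\le C\|K\|_F(1+\|\bar G\|_F)/d\qquad\text{for }Y\in\{U,GV\},\ Y'\in\{V,G^\top U\}.\tag{14}$$

*Proof.* Let $\ell_t\le1$ be the supremum of $\|KU_t\|_{L^4}$ and $\|KV_t\|_{L^4}$ over $\|K\|_F\le1$. Since $\|K\bar G\|_F\le\theta$, Lemma A.1(1) gives $\|KGV\|_{L^4}\le\theta\ell_t+C/\sqrt d$. The same bound holds for $KG^\top U$. By (11),

$$\ell_{t+1}\le(1-c+C\theta)\ell_t+C/\sqrt d.$$

For small $\theta$, iteration proves (13).

For (14), take $\|K\|_F=1$ and write

$$U^\top KG^\top U=(K^\top U)^\top(\bar G^\top U)+(U^\top K)\,\Xi^\top U.$$

The first term has $L^2$ norm at most $C\|\bar G\|_F/d$, by (13) and Cauchy–Schwarz. The second has $L^2$ norm at most $C\|K^\top U\|_{L^2}/\sqrt d\le C/d$, by conditioning on $U$. The matrix $(GV)^\top KV$ is handled symmetrically. Next,

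$$(GV)^\top KG^\top U=(\bar GV)^\top(KG^\top U)+(K^\top\Xi V)^\top(\bar G^\top U)+(\Xi V)^\top K\,\Xi^\top U.$$

The first two terms are again bounded by $C\|\bar G\|_F/d$. Let $u_j,v_i$ be the columns of $U,V$. By (7), entry $(i,j)$ of the third term has conditional mean $\langle K,\mathcal C(u_jv_i^\top)\rangle$, of size at most $1/d$. Lemma A.1(2) bounds its fluctuation by $C/d$.

Finally, let $h_t=\sup_{\|K\|_F\le1}\|U_t^\top KV_t\|_{L^2}$. Equation (11) and the three bounds just proved give

$$h_{t+1}\le(1-c)h_t+C(1+\|\bar G\|_F)/d.$$

Iteration proves the remaining case. ∎

**Lemma A.5 (The hidden power method).** *For large $t$ and every fixed symmetric $K$,*

$$\|U^\top KU-\langle A,K\rangle I_r\|_{L^2}\le C\delta\|K\|_2.$$

*The same holds with $(V,B)$ in place of $(U,A)$.*

*Proof.* We first claim that

$$\|U^\top KGV\|_{L^2}+\big\|V^\top\big(G^\top KG-\Phi^*(K)\big)V\big\|_{L^2}\le C\delta\|K\|_2.\tag{15}$$

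Take $\|K\|_2=1$ and expand $G=\bar G+\Xi$.

- By (14), $U^\top K\bar GV$ contributes at most $C\|\bar G\|_F(1+\|\bar G\|_F)/d\le C\delta$.
- By Lemma A.1(1), the terms linear in $\Xi$ contribute at most $C/\sqrt d$.
- The term $V^\top\bar G^\top K\bar GV$ contributes at most $C\theta^2$.
- By Lemma A.1(2), the centered quadratic term contributes at most $C\|K\|_F/d\le C/\sqrt d$.

This proves (15). Together with (11), it shows that on $\mathcal E_t$,

$$U_+^\top KU_+=D_U^\top U^\top KUD_U+F_U^\top V^\top\Phi^*(K)VF_U+\mathcal R(K),\tag{16}$$

where $\|\mathcal R(K)\mathbf 1_{\mathcal E_t}\|_{L^2}\le C\delta\|K\|_2$. The symmetric identity holds for $V_+$, and we denote its remainder by $\mathcal R$ too.

Keep $\|K\|_2=1$, set $K_0=K-\langle A,K\rangle I$, and define $K_j$ as in Lemma A.2. Let $(Y_j,J_j)=(U_t,dA)$ for even $j$ and $(V_t,dB)$ for odd $j$. Define

$$e_{t,j}=\max_{\|w\|=1}\frac{|w^\top Y_j^\top K_jY_jw|}{w^\top Y_j^\top J_jY_jw},\qquad E_t=\sup_{j\ge0}\rho^{-j/2}e_{t,j}.$$

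By Lemma A.2, $E_t\le C$.

Work on $\mathcal E_t$, and fix a unit vector $w$ and an even $j$. Apply (16) to the numerator and denominator of the quotient at time $t+1$. Without the remainders, the denominator is $\pi_1+\pi_2$, where

$$\pi_1=(UD_Uw)^\top J_j(UD_Uw)\in[0,C],\qquad\pi_2=q^2(VF_Uw)^\top J_{j+1}(VF_Uw)\in[c,C].$$

The numerator is then at most $\pi_1e_{t,j}+\pi_2e_{t,j+1}$.

The true denominator is at least $c$, and the true numerator is at most $C\rho^j$. So restoring the remainders changes the quotient by at most

$$\nu_j:=C\big(\|\mathcal R(K_j)\|_2+\rho^j\|\mathcal R(J_j)\|_2\big),\qquad\|\nu_j\mathbf 1_{\mathcal E_t}\|_{L^2}\le C\rho^j\delta.$$

Odd $j$ is symmetric. We have $\rho^{-j/2}e_{t,j+1}\le\sqrt\rho\,E_t$ and $\pi_2/(\pi_1+\pi_2)\ge c$. Hence

$$E_{t+1}\le\big(1-c(1-\sqrt\rho)\big)E_t+\sum_{j\ge0}\rho^{-j/2}\nu_j\qquad\text{on }\mathcal E_t.$$

Take $L^2$ norms and iterate to get $\|E_t\|_{L^2}\le C\delta$. Since $\|U^\top K_0U\|_F\le Ce_{t,0}$, the claim for $U$ follows. Transposing the problem gives the claim for $V$. ∎

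**Lemma A.6 (Linearization).** *For large $t$ there is a random variable $0\le\Delta\le C$ with $\|\Delta\|_{L^2}\le C\delta$ such that, on $\mathcal E_t$,*

$$\begin{aligned}U_+O&=U(c_uI+\Theta_1)+GV\big(\tfrac{c_v}sI+\Theta_2\big),\\V_+O&=V(c_vI+\Theta_3)+G^\top U\big(\tfrac{c_u}sI+\Theta_4\big),\end{aligned}$$

*where $O$ is an orthogonal $r\times r$ matrix and $\|\Theta_i\|_2\le C\Delta$.*

*Proof.* Put

$$\Delta'=\big(\|\alpha\|_2+\|P^\top P-p^2I\|_2+\|Q^\top Q-q^2I\|_2\big)\mathbf 1_{\mathcal E_t}.$$

We have $P^\top P=V^\top G^\top GV-\alpha^\top\alpha$ and $\langle B,R\rangle=p^2$, with symmetric identities for $Q$. Apply (15) with $K=I$, and Lemma A.5 with $K=R$ and $K=L$. This gives $\|\Delta'\|_{L^2}\le C\delta$.

On $\mathcal E_t$, let $\hat P=P(P^\top P)^{-1/2}$ and $\hat Q=Q(Q^\top Q)^{-1/2}$. In the orthonormal frames $[U,\hat P]$ and $[V,\hat Q]$, the matrix $X$ is

$$S=\begin{pmatrix}\beta\Sigma+\alpha&(Q^\top Q)^{1/2}\\(P^\top P)^{1/2}&0\end{pmatrix}.$$

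Up to an error $C\Delta'$, this is the direct sum of the blocks $S(z)=\begin{pmatrix}\beta z&q\\p&0\end{pmatrix}$ over the diagonal entries $z$ of $\Sigma$.

The larger singular value $\phi(z)$ of $S(z)$ is at least $\max(p,q)$. The smaller one is $pq/\phi(z)\le\min(p,q)$. So the top $r$ singular values of the direct sum are the numbers $\phi(z)$. The function $\phi$ is $\beta$-Lipschitz and satisfies $(\phi^2-p^2)(\phi^2-q^2)=\beta^2z^2\phi^2$. By (3), $\phi(s)=s$. Weyl's inequality now gives

$$\|\Sigma_+-sI\|_2\le\beta\|\Sigma-sI\|_2+C\Delta'\qquad\text{on }\mathcal E_t.$$

Iterate the $L^2$ norm of $\min(\|\Sigma_t-sI\|_2,C')$, where $C'$ bounds $\|\Sigma_t-sI\|_2$ on $\mathcal E_t$. It follows that $\Delta=\Delta'+\|\Sigma-sI\|_2\mathbf 1_{\mathcal E_t}$ has the stated bounds.

Thus $\|S-S(s)\otimes I_r\|_F\le C\Delta$ on $\mathcal E_t$. The top left and right singular vectors of $S(s)$ are $(c_u,\,pc_v/s)$ and $(c_v,\,qc_u/s)$. Its singular values differ by $s(1-\sqrt{ab})\ge c$.

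We use Theorem 2 of Yu et al. (2015). If $M,M'$ are symmetric and $g=\lambda_r(M)-\lambda_{r+1}(M)>0$, then orthonormal top-$r$ eigenvector matrices $Y,Y'$ of $M,M'$ satisfy

$$\|Y'O-Y\|_F\le2^{3/2}\|M'-M\|_F/g$$

for some orthogonal $O$. Apply this to the symmetric dilations of $S(s)\otimes I_r$ and $S$. Their eigenvectors stack the left and right singular vectors, so one $O$ serves both sides. It shows that $U_+O$ equals $c_uU+(pc_v/s)\hat P$, and $V_+O$ equals $c_vV+(qc_u/s)\hat Q$, up to errors of norm $C\Delta$ in the $r\times r$ coefficients.

Finally, substitute $\hat P=(GV-U\alpha)(P^\top P)^{-1/2}$ and use $\|(P^\top P)^{-1/2}-p^{-1}I\|_2\le C\Delta$. Do the same for $\hat Q$. ∎

For the next two proofs, put

$$\tilde U=c_uU+\tfrac{c_v}sGV,\qquad\tilde V=c_vV+\tfrac{c_u}sG^\top U,$$

$$A_t=\mathbb E[U_tU_t^\top],\qquad B_t=\mathbb E[V_tV_t^\top],\qquad Z_t=\mathbb E[U_tV_t^\top].$$

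**Proof of Theorem 4.3.** Let $x\in\mathbb R^m$ be a unit vector. On $\mathcal E_t$, Lemma A.6 gives

$$\big|\|U_+^\top x\|^2-\|\tilde U^\top x\|^2\big|\le C\Delta\big(\|U^\top x\|^2+\|(GV)^\top x\|^2\big).$$

By Cauchy–Schwarz and (13), $\|A_{t+1}-\mathbb E[\tilde U\tilde U^\top]\|_2\le C\delta/d$. Also,

$$\mathbb E[\tilde U\tilde U^\top]=c_u^2A_t+\frac{c_v^2}{s^2}\Phi(B_t)+\frac{c_uc_v}s(Z_t\bar G^\top+\bar GZ_t^\top)+\frac{c_v^2}{s^2}\bar GB_t\bar G^\top.$$

By (13), $\|Z_t\|_2,\|B_t\|_2\le C/d$. So the last two terms have norm at most $C\theta/d$. Since $\|\Phi^*(xx^\top)\|_2\le1/d$, Lemma A.5 gives

$$x^\top\Phi(B_t)x=\mathbb E\operatorname{Tr}\big(V^\top\Phi^*(xx^\top)V\big)=rp^2\,x^\top Ax+O(\delta/d).$$

By (9), $c_v^2p^2/s^2=1-c_u^2$. Therefore

$$\|A_{t+1}-rA\|_2\le c_u^2\|A_t-rA\|_2+C(\theta+d^{-1/2})/d.$$

Iterate, and use $A\succeq cI/d$. The proof for $B_t$ is symmetric. ∎

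**Proof of Theorem 4.4.** The norm $\|Z\|$ is the supremum of $\langle K,Z\rangle$ over $\|K\|_F=1$, with $K$ restricted to rank one in the spectral case. For such $K$, the four matrices $Y^\top KY'$ in (14) have $L^2$ norm at most $C(1+\|\bar G\|)/d$. In the Frobenius case this is (14). In the spectral case it follows from (13) and Cauchy–Schwarz. Using Lemma A.6 and $U_+V_+^\top=(U_+O)(V_+O)^\top$, we obtain

$$\|Z_t\|\le\frac{C(1+\|\bar G\|)}d,\qquad\big\|Z_{t+1}-\mathbb E[\tilde U\tilde V^\top]\big\|\le\frac{C\delta(1+\|\bar G\|)}d.$$

By (7),

$$\mathbb E[\tilde U\tilde V^\top]=c_uc_vZ_t+\frac{c_u^2}sA_t\bar G+\frac{c_v^2}s\bar GB_t+\frac{c_uc_v}{s^2}\big(\bar GZ_t^\top\bar G+\mathcal C(Z_t)\big).$$

The last bracket has norm at most $\delta\|Z_t\|$, because $\|\mathcal C(Z_t)\|_F\le\|Z_t\|_F/d\le\|Z_t\|/\sqrt d$. By Theorem 4.3, replacing $A_t,B_t$ with $rA,rB$ costs at most $C(\theta+d^{-1/2})\|\bar G\|/d$.

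To collect the errors, note that $\theta^2\le\theta\|\bar G\|$ and

$$d^{-1/2}\|\bar G\|\le d^{-1/2}(1+\|\bar G\|^2)\le d^{-1/2}+\theta\|\bar G\|.$$

By (4) and (9), $\frac{rd}s(c_u^2A\bar G+c_v^2\bar GB)=(1-c_uc_v)\mathcal P(\bar G)$. Hence

$$\|dZ_{t+1}-\mathcal P(\bar G)\|\le c_uc_v\|dZ_t-\mathcal P(\bar G)\|+C(\theta\|\bar G\|+d^{-1/2}).$$

Divide by $d$ and iterate to get (5). ∎

**Proof of Theorem 4.6.** In this proof $d$ is fixed, and $O(\cdot)$ may depend on everything except $\eta$. The paths are $d\sqrt r$-Lipschitz in Frobenius norm. So they are tight and stay in a compact set. The bound $\|\Sigma_+\|_2\le\beta\|\Sigma\|_2+2\|G\|_2$ gives $\mathbb E\|\Sigma_t\|_2=O(1)$.

Split time into windows of $N=\lceil\eta^{-1/2}\rceil$ steps. Within a window the weights move by $O(\eta N)$. Condition on the past at the start of window $k$, and compare the process with the one whose gradient law is frozen at $W_{kN}$. The covariances are uniformly nondegenerate, so each step contributes $O(\eta^2N^2)$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the total variation distance over the window is $O(\eta N^{3/2})=O(\eta^{1/4})$.

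Let $M_k$ be the average of $d\,U_{t+1}V_{t+1}^\top$ over window $k$, and let $\bar M_k$ be its conditional mean. Put $\bar G=\nabla\mathcal L(W_{kN})$. If $\|\bar G\|_2\le c$, Theorem 4.4 applies to the frozen process at all but its first $C\log(d+\|\Sigma_{kN}\|_2)$ steps. Hence

$$\|\bar M_k-\mathcal P_{W_{kN}}(\bar G)\|\le\operatorname{err}(\bar G)+O\big(\eta^{1/4}+N^{-1}\log(d+\|\Sigma_{kN}\|_2)\big).$$

The last term has expectation $o(1)$, uniformly in $k$. The martingale $(\eta N/d)\sum_k(M_k-\bar M_k)$ has second moment $O(\eta N)=o(1)$. Also, $\mathcal P_W$ is continuous in $W$, by compactness and the uniqueness in Lemma A.2.

Fix $\tau_1<\tau_2$ and $\varepsilon>0$, and sum over windows. With probability tending to one, $W=W^\eta$ has the following property: if $\|\nabla\mathcal L(W)\|_2<c$ on $[\tau_1,\tau_2]$, then

$$\Big\|W(\tau_2)-W(\tau_1)+\int_{\tau_1}^{\tau_2}\mathcal P_W(\nabla\mathcal L(W))\,d\tau\Big\|\le\int_{\tau_1}^{\tau_2}\operatorname{err}(\nabla\mathcal L(W))\,d\tau+\varepsilon.$$

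The paths with this property form a closed set. By the portmanteau theorem, every weak limit has it almost surely, for all rational $\tau_1,\tau_2,\varepsilon$. Differentiating gives (6). ∎

**Proof of Corollary 5.1.** Here $\Phi(Y)=\operatorname{Tr}(HY)I/d$ and $\Phi^*(X)=\operatorname{Tr}(X)H/d$. So $A=I/d$ and $B=H/\operatorname{Tr}H$. Also $\chi=1$, so Assumption 4.2 holds. Both $p^2=\operatorname{Tr}(H^2)/\operatorname{Tr}H$ and $q^2=\operatorname{Tr}(H)/d$ tend to $1/\kappa$. By (4),

$$\|\mathcal P(G)-\lambda G(I+\kappa H)\|_2=o(1)\,\|G\|_2.$$

Put $\omega=\|W_0\|_2$. As long as $\|W\|_2\le2\omega$, (6) gives

$$\|\dot W+\lambda W(H+\kappa H^2)\|_2\le o(\omega)+C(\omega^2+d^{-1/2})=o(\omega).$$

The linear flow is a contraction in spectral norm. Duhamel's formula therefore bounds the deviation from it by $T\cdot o(\omega)$. In particular, for large $d$, $\|W\|_2$ never reaches $2\omega$ on $[0,T]$. ∎

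**Proof of Proposition 5.2.** Let $z_t=(u_t;v_t)$, $\Gamma_t=d\,\mathbb E[z_tz_t^\top]$ and $\bar N=\mathbb EN_t$. Then

$$\bar N=\begin{pmatrix}L+\bar G\bar G^\top&-\bar G\\-\bar G^\top&R+\bar G^\top\bar G\end{pmatrix}\succeq cI,$$

and $\mathbb E\|N_t\|_2^2\le C$ by Lemma A.1(4). We have $\Gamma_{t+1}=\mathcal T(\Gamma_t)+2\gamma I$, where $\mathcal T(\Gamma)=\mathbb E[(I-\gamma N_t)\Gamma(I-\gamma N_t)]$.

The map $\mathcal T$ preserves the semidefinite order, and $\mathcal T(I)\preceq(1-c\gamma)I$ for small $\gamma$. So it contracts the spectral norm of symmetric matrices by the factor $1-c\gamma$. Moreover,

$$\mathcal T(\bar N^{-1})+2\gamma I-\bar N^{-1}=\gamma^2\,\mathbb E[N_t\bar N^{-1}N_t].$$

Hence $\|\Gamma_t-\bar N^{-1}\|_2\le C(1-c\gamma)^t+C\gamma$. By the Neumann series, the upper right block of $\bar N^{-1}$ is within $C\theta^2$ of $L^{-1}\bar GR^{-1}$. Finally, $\mathbb E\|u_tv_t^\top\|_F\le\operatorname{Tr}(\Gamma_t)/(2d)\le C$. ∎
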